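# The Price of Adaptivity in Differentially Private Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy a differentially private algorithm for stochastic convex optimization loses when it is not told the norm of a good solution. Without privacy, norm-regularized empirical risk minimization removes this loss entirely. We show that with privacy, competing with every point of norm at most $\rho$ adds $\Theta(\mathsf{IP}/n)$ to the known-radius rate. Here $n$ is the sample size and $\mathsf{IP}$ is the private sample complexity of finding an interior point among $1+\log_2\rho$ ordered values. Under $(\varepsilon,\delta)$-privacy, the price is therefore $\log^*\rho/(\varepsilon n)$, up to factors polylogarithmic in $\log^*\rho$ and $1/\delta$. It is additive and does not depend on the dimension.

Our method combines norm regularization with a new mechanism that privately finds one descent direction for all scales at once. If the algorithm only has to compete with a minimizer, we show that the price is instead $\Theta(\min\{\ln\ln\rho,\ln(1/\delta)\}/(\varepsilon n))$.

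## 1 Introduction

Hyperparameters are especially costly in private machine learning, because each attempt to tune one reveals information about the data. The most basic hyperparameter is the scale of the solution, which sets the step size, the regularization strength and the amount of noise.

The theory of private stochastic convex optimization usually takes this scale as given. For $L$-Lipschitz losses on a ball of known radius $R$ in $\mathbb R^d$, an $(\varepsilon,\delta)$-private algorithm attains expected suboptimality $O(LR\phi^\star)$, where

$$\phi^\star:=\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon n}.$$

This rate is optimal in the usual parameter range, where $d\ge\ln(1/\delta)$ [3, 4, 22].

A parameter-free algorithm receives no radius. Its error relative to each point $u$ should instead scale with $\|u\|$. Lawrence, Kalinsky, Bradfield, Carmon and Hinder [16] showed that, without privacy, an unknown distance to optimality costs only a constant factor. Their idea is to read the radius from empirical risk minimization (ERM) with a non-squared norm penalty. The analysis needs gradient concentration at just two fixed points, so it takes no union bound over scales. They do not consider privacy, and to our knowledge the optimal price of adaptivity under privacy has remained unknown.

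The obvious private approach selects a radius from a geometric grid on $[1,\rho]$, which costs $\ln\ln\rho/(\varepsilon n)$. We show that this is optimal for pure privacy and far from optimal for approximate privacy.

**Our contributions.** We obtain the following results.

1. Perfect adaptivity is impossible under privacy. Competing with all points of norm at most $\rho$ forces error $\Omega(\min\{1,\mathsf{IP}/n\})$, even in one dimension (Theorem 1).
2. A descent direction can be found privately at a cost that does not depend on the number of scales (Theorem 2).
3. Combining this direction with the localization idea of [16] and a single interior point computation gives error $O(\phi^\star+\mathsf{IP}/n)$ (Theorem 4). The additional term matches our lower bound up to a constant factor in every dimension.
4. Competing only with a minimizer has additive price $\Theta(\min\{\ln\ln\rho,\ln(1/\delta)\}/(\varepsilon n))$ (Theorem 5). Privacy therefore separates the two usual forms of parameter-free guarantee.

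### 1.1 Related work

**Parameter-free optimization.** Carmon and Hinder [9] introduced the price of adaptivity; see [15, 16] for later nonprivate results. Our Lemma 2 adapts the localization lemma of [16]. Gradient concentration at a fixed minimizer also underlies the analysis of ERM in [8].

**Private adaptation to an unknown norm.** Arora et al. [1] adapt to the norm of a generalized linear model by private grid search. Generic private selection [18] offers another route. In both cases the overhead grows at least logarithmically with the size of the grid. Parameter-free online methods have been analyzed under local privacy [13, 14], with multiplicative logarithmic overheads.

**Interior points and quasi-concave optimization.** Bun et al. [7] proved that private interior points require $\Omega(\log^*K)$ samples on a domain of size $K$. Cohen et al. [10] nearly matched this bound. Our radius search is a quasi-concave problem, but general private quasi-concave optimization has cost exponential in $\log^*K$ [5, 10]. Nissim, Tsfadia and Yan [20] avoid this exponential by splitting the sample into blocks. In our setting that approach would add $\sqrt{\mathsf{IP}/n}$, rather than $\mathsf{IP}/n$.

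**Exponential mechanisms.** At each fixed scale we use the regularized exponential mechanism of Gopi, Lee and Liu [12]. We merge the scales by normalizing a pointwise maximum of densities, as in Shtarkov's normalized maximum likelihood [21].

### 1.2 Notation

Each loss $f(\cdot;S)$ is convex and $L$-Lipschitz on $\mathbb R^d$ in the Euclidean norm, and $L$ is known. By rescaling and shifting, we take $L=1$ and $f(0;S)=0$. We write $f_i=f(\cdot;S_i)$ for i.i.d. samples $S_i$, and set

$$F=\mathbb E f(\cdot;S),\qquad \bar F=\frac1n\sum_{i=1}^nf_i,\qquad \Phi(r)=\min_{\|x\|\le r}F(x),\qquad \bar\Phi(r)=\min_{\|x\|\le r}\bar F(x).$$

Both $\Phi$ and $\bar\Phi$ are convex, nonincreasing, 1-Lipschitz and zero at the origin. Let $\mathbb B$ be the unit ball and $[K]=\{0,\dots,K\}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Throughout, $\rho=2^K$ for an integer $K\ge2$.

An algorithm $\mathbf M$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(\mathbf M(X)\in E)\le e^\varepsilon\,\mathbb P(\mathbf M(X')\in E)+\delta$ for all events $E$ and all inputs $X,X'$ that differ in one entry.

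An algorithm has *error $\alpha$* if, for every distribution, its output satisfies

$$F(\hat x)\le F(u)+\alpha\,(1\vee\|u\|)\quad\text{for all }\|u\|\le\rho \tag{1}$$

with probability at least $3/4$. The constant 1 only fixes the unit of length. Guarantee (1) remains useful when the minimizer is remote or does not exist, as in separable logistic regression.

An algorithm has *minimizer error $\alpha$* if (1) is required only for the least-norm minimizer $u=x^\star$ of $F$, and only when it exists and $\|x^\star\|\le\rho$.

An *interior point* of $k_1,\dots,k_m\in[K]$ is an integer between $\min_ik_i$ and $\max_ik_i$, inclusive. Let $\mathsf{IP}=\mathsf{IP}(K,\varepsilon,\delta)$ be the least $m$ for which an $(\varepsilon,\delta)$-private algorithm finds an interior point of every input with probability at least $3/4$.

**Paper outline.** Section 2 proves the lower bounds. Section 3 develops our method, and Section 4 derives the resulting rates. Facts 1–6 are standard and appear in Appendix A.

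## 2 When does privacy prevent perfect adaptivity?

We state the lower bounds and the final rates in the following parameter range.

**Condition 1.** The privacy parameters satisfy $1/n\le\varepsilon\le1/10$ and $0\le\delta\le(16n)^{-2}$.

We begin with a standard packing argument.

**Lemma 1.** *Assume Condition 1 and let $m\le2n$. Suppose that a $(2\varepsilon,2\delta)$-private algorithm maps each constant input $(k,\dots,k)\in[K]^m$ to $k$ with probability at least $3/4$. Then*

$$2\varepsilon m\ge\ln\tfrac32+\tfrac12\ln\big(K\wedge\delta^{-1}\big).$$

*Proof.* On input $(0,\dots,0)$, some $k\ge1$ is returned with probability at most $1/(4K)$. Group privacy (Fact 1) gives

$$\tfrac34e^{-2\varepsilon m}\le\frac1{4K}+2m\delta\le\frac1{4K}+\frac{\sqrt\delta}4 .$$

Hence $e^{-2\varepsilon m}\le\frac23(K^{-1}\vee\sqrt\delta)$. ∎

**Theorem 1.** *Assume Condition 1. In every dimension $d\ge1$, an $(\varepsilon,\delta)$-private algorithm with $n$ samples has*

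$$\text{error }\ \Omega\Big(1\wedge\frac{\mathsf{IP}}n\Big)\qquad\text{and minimizer error }\ \Omega\Big(1\wedge\frac{\ln(K\wedge\delta^{-1})}{\varepsilon n}\Big).$$

*Proof.* We use losses that depend on one coordinate, so take $d=1$. Suppose the algorithm has error $\alpha<1/4$, and put $m=\lfloor8\alpha n\rfloor+1\le2n$.

Given $k_1,\dots,k_m\in[K]$, form a table with $2n$ rows. It contains the $m$ losses $|x-2^{k_i}|-2^{k_i}$ and $2n-m$ zero losses. Run the algorithm on $n$ rows drawn with replacement. Return the integer nearest to $\log_2\hat x$, or $0$ if $\hat x\le0$.

*Accuracy.* Let $y_-$ and $y_+$ be the smallest and largest of the numbers $2^{k_i}$. The population loss has slope $-m/(2n)$ to the left of $y_-$ and slope $m/(2n)$ to the right of $y_+$. Since $\alpha<m/(8n)$, applying (1) with $u=y_-$ and $u=y_+$ gives $\frac34y_-<\hat x<\frac54y_+$. The returned integer is therefore an interior point.

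*Privacy.* We follow the subsampling argument of [7]. Consider two tables that differ in one row. Generate the sample by drawing $n$ times from the common rows, and then overwriting each draw by the differing row independently with probability $1/(2n)$. Let $N$ be the number of overwritten draws.

Fix an output event. Let $p$ and $p'$ be its probabilities under the two tables, and let $p_0$ be its probability when the overwriting is skipped. Group privacy gives

$$p\le\mathbb E\big[e^{N\varepsilon}(p_0+N\delta)\big]\le e^\varepsilon p_0+\delta,\qquad p'\ge\mathbb E\big[e^{-N\varepsilon}p_0-N\delta\big]\ge e^{-\varepsilon/2}p_0-\frac\delta2 .$$

Here we used $\mathbb EN=\frac12$, $\mathbb Ee^{N\varepsilon}\le e^{(e^\varepsilon-1)/2}\le e^\varepsilon$ and $\mathbb E[Ne^{N\varepsilon}]\le e^{2\varepsilon}/2\le1$. Thus $p\le e^{2\varepsilon}p'+2\delta$.

*Conclusion.* Lemma 1 implies $m>2$, so $m\le16\alpha n$. Fact 2(a) then gives

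$$\mathsf{IP}\le4\,\mathsf{IP}(K,2\varepsilon,2\delta)\le4m\le64\alpha n.$$

If $\alpha$ is only the minimizer error, the accuracy argument still applies to constant inputs, where $y_-=y_+=x^\star$. Lemma 1 and $m\le16\alpha n$ give the second bound. ∎

## 3 Private adaptivity to an unknown radius

As in [16], we use $f_1,\dots,f_n$ to choose a radius and $f_{n+1},\dots,f_{2n}$ to optimize within it. In this section $\varepsilon\in(0,1]$, and $\beta\in(0,1/4]$ is a failure probability. The tolerance $\tau$ always satisfies

$$\tau\ge\xi:=\frac{1+\sqrt{2\ln(1/\beta)}}{\sqrt n}.$$

The second stage may be any algorithm with the following guarantee.

**Assumption 1.** For every $R>0$, the algorithm $\mathbf A(R;f_{n+1},\dots,f_{2n})$ is $(\varepsilon,\delta)$-private. With probability at least $1-\beta$, its output has population loss at most $\Phi(R)+\phi R$.

### 3.1 Localization via norm regularization

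The norm of a minimizer of $\bar F(x)+\lambda\|x\|$ is a radius at which the slope of $\bar\Phi$ crosses $-\lambda$. One sample can change this radius arbitrarily, so we work with averaged slopes:

$$s_k=-\frac{\bar\Phi(2^k)}{2^k}\quad(k\in[K]),\qquad q_k=\frac{\bar\Phi(2^k)-\bar\Phi(2^{k+1})}{2^k}\quad(0\le k<K).$$

By convexity, $s_k$ is nonincreasing and $0\le q_k\le s_k\le1$. Replacing one sample changes $\bar\Phi(r)$ by at most $2r/n$. It therefore changes $s_k$ by at most $2/n$ and $q_k$ by at most $6/n$.

With the conventions $q_{-1}=\infty$ and $q_K=-\infty$, define the *defect* of scale $k\in[K]$ as

$$\Delta_k=\max\{0,\ 6\tau-q_{k-1},\ q_k-14\tau\}.$$

The next lemma shows that all scales of small defect are suitable simultaneously. Its failure probability does not depend on $K$.

**Lemma 2.** *With probability at least $1-2\beta$, the following holds for every $k\in[K]$ with $\Delta_k\le\tau$. The radius $R=2^{k+1}$ satisfies*

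$$\Phi(R)+\frac{\tau R}8\le F(u)+20\tau(1\vee\|u\|)\quad\text{for all }\|u\|\le\rho .$$

*Proof.* For $\lambda\ge0$, fix a minimizer $x_\lambda$ of $F(x)+\lambda\|x\|$ over $\rho\mathbb B$. First-order optimality provides $G\in\partial F(x_\lambda)$ such that $\langle G,x-x_\lambda\rangle\ge\lambda(\|x_\lambda\|-\|x\|)$ on $\rho\mathbb B$. By Fact 3, with probability at least $1-\beta$, some element of $\partial\bar F(x_\lambda)$ lies within $\tau$ of $G$. In that case

$$\bar F(x)-\bar F(x_\lambda)\ge\lambda(\|x_\lambda\|-\|x\|)-\tau(\|x_\lambda\|+\|x\|)\quad\text{for all }x\in\rho\mathbb B. \tag{2}$$

Assume (2) for $\lambda=\tau$ and $\lambda=19\tau$. Fix $k$ with $\Delta_k\le\tau$, so that $q_{k-1}\ge5\tau$ and $q_k\le15\tau$.

First, we show that $\|x_{19\tau}\|\le R$. Write $a=\|x_{19\tau}\|$ and $r=2^k$, and suppose that $a>2r$. Then $k<K$ and

$$q_k\overset{(i)}\ge\frac{\bar\Phi(r)-\bar\Phi(a)}{a-r}\overset{(ii)}\ge19\tau-\tau\,\frac{a+r}{a-r}\ge16\tau,$$

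where $(i)$ uses convexity and $(ii)$ uses (2) and $\bar\Phi(a)\le\bar F(x_{19\tau})$. This contradicts $q_k\le15\tau$.

Second, we show that $\|x_\tau\|>R/4$ when $k\ge1$. Otherwise $\bar\Phi(2^{k-1})\le\bar F(x_\tau)$, while (2) gives $\bar\Phi(2^k)\ge\bar F(x_\tau)-2\tau2^k$. Together these imply $q_{k-1}\le4\tau$, again a contradiction.

Now fix $u\in\rho\mathbb B$. If $R\le8(1\vee\|u\|)$, the claim follows from

$$\Phi(R)\le F(x_{19\tau})\le F(u)+19\tau\|u\|.$$

Otherwise $k\ge1$ and $\|u\|<R/8$. The convex function $r\mapsto\Phi(r)+\tau r$ is minimized over $[0,\rho]$ at $\|x_\tau\|$, so it is nonincreasing on $[0,R/4]$. Hence

$$\Phi(R)\le\Phi(R/4)\le\Phi(\|u\|)-\tau\big(R/4-\|u\|\big)\le F(u)-\tau R/8.\qquad∎$$

For $W\subseteq[K]$, let $\mathrm{Select}(W)$ return $k\in W$ with probability proportional to $e^{-\varepsilon n\Delta_k/12}$. This is an exponential mechanism, so it is $(\varepsilon,0)$-private. If $W$ contains a scale of zero defect, then

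$$\mathbb P\big(\Delta_{\mathrm{Select}(W)}>\tau\big)\le|W|\,e^{-\varepsilon n\tau/12}. \tag{3}$$

**Proposition 1.** *Suppose Assumption 1 holds, possibly with $\delta=0$, and let*

$$\tau=\max\Big\{8\phi,\ \xi,\ \frac{12}{\varepsilon n}\ln\frac{K+1}\beta\Big\}.$$

*Running $\mathbf A$ with radius $2^{1+\mathrm{Select}([K])}$ is $(\varepsilon,\delta)$-private. Its output satisfies (1) with $\alpha=20\tau$, with probability at least $1-4\beta$.*

*Proof.* The two stages use disjoint samples, which gives privacy. The largest $k\in[K]$ with $q_{k-1}\ge6\tau$ has zero defect. Now combine (3), Lemma 2 and Assumption 1. ∎

Proposition 1 and Theorem 1 show that the additive price under pure privacy is $\Theta(\ln\ln\rho/(\varepsilon n))$. To do better under approximate privacy, we first shrink $W$ to $O(\ln n)$ scales.

### 3.2 One private direction for all scales

For $v\in\mathbb B$, let

$$g_k(v)=-\bar F(2^kv)/2^k$$

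be the average rate of descent along $v$ up to scale $k$. This function is concave in $v$ and nonincreasing in $k$. It takes values in $[-1,1]$, and its maximum over $\mathbb B$ is $s_k$.

**Theorem 2.** *Let $\delta\in(0,1/4]$, $\Lambda=\ln(n^3/\delta)$ and $D=d+\Lambda$. Suppose that*

$$\frac{180\sqrt{D\Lambda}}{\varepsilon n}\le\tau\le\frac1{20}.$$

*There is an $(\varepsilon,\delta)$-private mechanism that, on every sample, returns $v\in\mathbb B$ such that with probability at least $1-\delta$,*

$$s_k>14\tau\ \Longrightarrow\ g_k(v)\ge11\tau\qquad\text{for all }k\in[K]. \tag{4}$$

We first describe the mechanism. Put $\eta=\varepsilon/10$ and $b=3D/\tau$. Let $\gamma$ be the probability measure on $\mathbb B$ with density proportional to $e^{-D\|v\|^2/2}$. For each scale, define a density with respect to $\gamma$:

$$\pi_k(v)=\frac{e^{bg_k(v)}}{Z_k},\qquad Z_k=\int e^{bg_k}\,d\gamma .$$

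Give scale $k$ the weight $w_k=e^{-\eta nc_k}$, where

$$c_k=\max\big\{0,\ (13\tau-s_k)\mathbf 1_{k>0},\ (s_{k+1}-13\tau)\mathbf 1_{k<K}\big\}\in[0,1].$$

The mechanism samples $v$ with $\gamma$-density proportional to

$$M(v)=\max_{k\in[K]}w_k\pi_k(v).$$

A sum over $k$ would depend on how many scales have similar densities, and one sample can change that number arbitrarily. The maximum ignores such repetitions. Monotonicity in $k$ will show that polynomially many scales nearly determine it.

*Proof.* Write $M(E)=\int_EM\,d\gamma$. The largest $k$ such that $k=0$ or $s_k\ge13\tau$ has $c_k=0$. Hence $M(\mathbb B)\ge1$. The assumptions also give

$$b\le\frac{\eta n}6\sqrt{\frac D\Lambda},\qquad 1\le\sqrt{\frac D\Lambda}\le\sqrt{D\Lambda}\le\frac n{3600}. \tag{5}$$

*Step 1: few scales determine $M$.* Group the indices $k$ by the pair $(\lfloor\eta^{-1}\ln Z_k\rfloor,\lfloor nc_k\rfloor)$. Let $J$ contain the smallest index of each group. Since $|\ln Z_k|\le b$, (5) gives

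$$|J|\le(2b/\eta+2)(n+1)\le n^3/4.$$

If $j\in J$ represents $k$, then $j\le k$ and so $g_k\le g_j$ pointwise. Also $Z_j\le e^\eta Z_k$ and $w_k\le e^\eta w_j$. Therefore

$$M\le e^{2\eta}\max_{j\in J}w_j\pi_j,\qquad |J|e^{-\Lambda}\le\delta/4. \tag{6}$$

The set $J$ depends on the sample, but it is used only in the analysis.

*Step 2: privacy at one scale.* Use primes for a sample that differs in one entry. The function $Y=b(g_k-g_k')$ is $(2b/n)$-Lipschitz. By Fact 4(a) and (5), it is sub-Gaussian under $\pi_k$ with variance proxy

$$\sigma^2=\frac{4b^2}{n^2D}\le\frac{\eta^2}{9\Lambda}.$$

It follows that

$$\ln\frac{\pi_k}{\pi_k'}=Y+\ln\mathbb E_{\pi_k}e^{-Y}\le Y-\mathbb E_{\pi_k}Y+\frac{\sigma^2}2 .$$

Since $\sigma^2\le\eta$, we obtain

$$\int(\pi_k-e^\eta\pi_k')_+\,d\gamma\le\mathbb P_{\pi_k}\Big(Y-\mathbb E_{\pi_k}Y>\frac\eta2\Big)\le e^{-\eta^2/(8\sigma^2)}\le e^{-\Lambda}. \tag{7}$$

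*Step 3: privacy of the maximum.* We have $w_j\le1$, and $w_j\le e^{2\eta}w_j'$ because $|c_j-c_j'|\le2/n$. Thus (6) gives the pointwise bound

$$M\le e^{5\eta}M'+e^{2\eta}\sum_{j\in J}(\pi_j-e^\eta\pi_j')_+ .$$

By (7), every measurable $E$ satisfies $M(E)\le e^{5\eta}M'(E)+\delta_1$, where $\delta_1=e^{2\eta}\delta/4$. Exchanging the two samples and using $M(\mathbb B)\ge1$ gives $M'(\mathbb B)\le(e^{5\eta}+\delta_1)M(\mathbb B)$. Consequently,

$$\frac{M(E)}{M(\mathbb B)}\le e^{5\eta}(e^{5\eta}+\delta_1)\frac{M'(E)}{M'(\mathbb B)}+\delta_1\le e^\varepsilon\frac{M'(E)}{M'(\mathbb B)}+\delta .$$

The last step uses $(1+e^{1/2})e^{1/5}\le4$.

*Step 4: accuracy.* Let $E$ be the set of $v$ that violate (4). We claim that $w_k\int_E\pi_k\,d\gamma\le e^{-\Lambda}$ for every $k$. If $c_k>\tau$, this follows from $w_k\le e^{-\eta n\tau}\le e^{-\Lambda}$.

Suppose instead that $c_k\le\tau$. Take $v\in E$, and choose $l$ with $s_l>14\tau$ and $g_l(v)<11\tau$. Then $l\le k$, since otherwise $s_l\le s_{k+1}\le14\tau$. Moreover $s_k\ge12\tau$: this follows from $c_k\le\tau$ if $k>0$, and from $l=0$ if $k=0$. Hence

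$$g_k(v)\le g_l(v)<s_k-\tau.$$

The convex potential $V=-bg_k+\frac D2\|\cdot\|^2$ has minimum at most $-bs_k+D/2$ on $\mathbb B$. On $E$ it therefore exceeds its minimum by more than $b\tau-D/2=5D/2$. Fact 4(b) gives

$$\int_E\pi_k\,d\gamma\le2^de^{-5D/4}\le e^{-\Lambda},$$

which proves the claim. Finally, (6) yields $M(E)/M(\mathbb B)\le e^{2\eta}|J|e^{-\Lambda}\le\delta$. ∎

### 3.3 Our private adaptive method

Once $v$ is public, each sample can vote for a scale without looking at the other samples. This lets us call an interior point algorithm. Let $\mathbf I$ be an $(\varepsilon,\delta)$-private algorithm that finds an interior point of $m$ elements of $[K]$ with probability at least $1-\beta$. Set

$$\tau=\max\Big\{8\phi,\ \xi,\ \frac{180\sqrt{D\Lambda}}{\varepsilon n},\ \frac{2m}n\Big\}. \tag{8}$$

> **Algorithm 1: Private adaptive method**
>
> 1. If $\tau>1/20$, return $0$.
> 2. Draw $v$ using Theorem 2.
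> 3. For each $i\le n$, draw $U_i$ independently and uniformly from $[-1,1]$. Let $t_i$ be the least $k<K$ with $-f_i(2^kv)/2^k\le U_i$, or $K$ if there is none.
> 4. Sort the $t_i$ in decreasing order. Let $T$ be the multiset in positions $a+1,\dots,a+m$, where $a=\lceil n(1+9\tau)/2\rceil$.
> 5. Compute $j=\mathbf I(T)$, presenting $T$ in uniformly random order.
> 6. Compute $k=\mathrm{Select}(W_j)$, where $W_j=\{k\in[K]:j-\log_2n\le k\le j\}$.
> 7. Return $\mathbf A(2^{k+1};f_{n+1},\dots,f_{2n})$.

Step 4 is well defined because $a+m\le3n/4+1\le n$. Steps 4 and 5 follow the reduction from quantiles to interior points in [7].

**Lemma 3.** *Fix the sample and a vector $v$ satisfying (4). With probability at least $1-2\beta$, every interior point $j$ of $T$ satisfies*

$$(j=0\ \text{ or }\ s_{j-1}\ge8\tau)\qquad\text{and}\qquad(j=K\ \text{ or }\ s_j\le14\tau). \tag{9}$$

*Proof.* The quantity $-f_i(2^kv)/2^k$ lies in $[-1,1]$ and is nonincreasing in $k$. For $k<K$, the count $N_k=|\{i:t_i>k\}|$ is therefore a sum of independent indicators with mean $n(1+g_k(v))/2$.

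Apply Hoeffding's inequality at two indices, when they exist: the least $k<K$ with $g_k(v)<8\tau$, and the greatest $k<K$ with $g_k(v)\ge11\tau$. Since $N_k$ is nonincreasing, with probability at least $1-2e^{-n\tau^2/2}\ge1-2\beta$, all $k<K$ satisfy

$$g_k(v)<8\tau\Rightarrow N_k\le\frac{n(1+9\tau)}2,\qquad g_k(v)\ge11\tau\Rightarrow N_k\ge\frac{n(1+10\tau)}2 .$$

Let $j$ be an interior point of $T$. If $j>0$, then $N_{j-1}\ge a+1$, so $s_{j-1}\ge g_{j-1}(v)\ge8\tau$. If $j<K$, then $N_j\le a+m-1<n(1+10\tau)/2$. Thus $g_j(v)<11\tau$, and (4) gives $s_j\le14\tau$. ∎

**Lemma 4.** *If $j$ satisfies (9), then $W_j$ contains a scale of zero defect.*

*Proof.* Let $k\le j$ be the largest index with $q_{k-1}\ge6\tau$. If $k=j$, then either $j=K$ or $q_j\le s_j\le14\tau$, so $\Delta_j=0$.

If $k<j$, then $q_k,\dots,q_{j-1}<6\tau$, so $\Delta_k=0$. Furthermore,

$$8\tau2^{j-1}\le-\bar\Phi(2^{j-1})=-\bar\Phi(2^k)+\sum_{i=k}^{j-2}2^iq_i\le2^k+6\tau2^{j-1}.$$

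Hence $2^{k-j}\ge\tau\ge1/n$, which means that $k\in W_j$. ∎

**Theorem 3.** *Suppose Assumption 1 holds and $0<\delta\le\beta$. Algorithm 1 is $(3\varepsilon,2\delta)$-private. With probability at least $1-8\beta$, its output satisfies (1) with $\alpha=20\tau$, where $\tau$ is given by (8).*

*Proof.* If $\tau>1/20$, the origin satisfies (1) because $F$ is 1-Lipschitz. Assume that $\tau\le1/20$.

For privacy, fix $v$ and the variables $U_i$. Replacing one of the first $n$ samples changes one vote $t_i$. This replaces at most one element of the multiset $T$. The two randomly ordered inputs to $\mathbf I$ can then be coupled to differ in at most one position. Step 5 is therefore $(\varepsilon,\delta)$-private given $v$. Composing steps 2, 5 and 6 gives $(3\varepsilon,2\delta)$-privacy. Step 7 uses only $k$ and the remaining samples.

For accuracy, Theorem 2, Lemma 3 and the guarantee of $\mathbf I$ give (9), except with probability $\delta+3\beta$. We have $|W_j|\le n$ and $\varepsilon n\tau/12\ge\Lambda\ge\ln(n/\beta)$. Thus Lemma 4 and (3) give $\Delta_k\le\tau$, except with additional probability $\beta$. Lemma 2 and Assumption 1 fail with total probability at most $3\beta$. When they hold, $\phi\le\tau/8$ gives (1). ∎

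## 4 The optimal price of adaptivity

### 4.1 Competing with every point

**Theorem 4.** *Assume Condition 1 and $\delta>0$. The optimal error $\alpha^\star$ of $(\varepsilon,\delta)$-private algorithms with $n$ samples satisfies*

$$\Omega\Big(1\wedge\frac{\mathsf{IP}}n\Big)\ \le\ \alpha^\star\ \le\ O\Big(\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon n}+\frac{\mathsf{IP}}n\Big),$$

*where $\mathsf{IP}=\mathsf{IP}(\log_2\rho,\varepsilon,\delta)$ and the constants are absolute.*

*Proof.* The lower bound is Theorem 1. The origin has error 1, so for the upper bound we may assume $\mathsf{IP}\le n$. Lemma 1 then gives

$$\ln(K\wedge\delta^{-1})=O(\varepsilon\,\mathsf{IP}). \tag{10}$$

Apply Section 3 with $\lfloor n/2\rfloor$ samples per stage, privacy parameters $(\varepsilon/3,\delta/2)$ and $\beta=1/40$. By Fact 5 and Markov's inequality, Assumption 1 holds with $\phi=O(\phi^\star)$.

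If $K\le1/\delta$, the result follows from Proposition 1 and (10).

Otherwise use Theorem 3. By Fact 2(a), we may take $m=O(\mathsf{IP})$. Condition 1 gives $\Lambda=O(\ln(1/\delta))$, so (10) yields

$$\sqrt{D\Lambda}\le\sqrt{d\Lambda}+\Lambda=O\big(\sqrt{d\ln(1/\delta)}+\varepsilon\,\mathsf{IP}\big).$$

Substituting into (8) completes the proof. ∎

When $d<\ln(1/\delta)$, known-radius algorithms can improve on $\phi^\star$. In that range, the same proof gives error $O(\phi+n^{-1/2}+\mathsf{IP}/n)$ for whichever algorithm is used in Assumption 1.

Substituting the known interior point bounds of Fact 2(b) makes the dependence on $\rho$ explicit.

**Corollary 1.** *Under the assumptions of Theorem 4,*

$$\Omega\Big(1\wedge\frac{\log^*\rho}{\varepsilon n}\Big)\ \le\ \alpha^\star\ \le\ O\Big(\phi^\star+\frac{\log^*\rho\cdot\ln^2(\delta^{-1}\log^*\rho)}{\varepsilon n}\Big).$$

Thus no fixed sample size achieves small error for all $\rho$. On the other hand, adaptivity costs only a constant factor once $\sqrt{d\ln(1/\delta)}\ge\varepsilon\,\mathsf{IP}$ or $n\ge\mathsf{IP}^2$.

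### 4.2 Competing only with a minimizer

A minimizer-only guarantee permits the algorithm to return the origin whenever the total improvement is small relative to $\|x^\star\|$. In the remaining case, the votes in $T$ cluster, and the dependence on $\rho$ can be removed.

**Theorem 5.** *Assume Condition 1 and $\delta>0$, and let $\kappa=\ln(K\wedge\delta^{-1})/(\varepsilon n)$. The optimal minimizer error is $\Omega(1\wedge\kappa)$ and $O(\phi^\star+\kappa)$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, use the parameters from the proof of Theorem 4. Proposition 1 handles the case $K\le1/\delta$.

Otherwise, run Algorithm 1 with $\mathbf I$ replaced by the stable histogram of Fact 6, so that $m=O(\varepsilon^{-1}\ln(1/\delta))$ and $\tau=O(\phi^\star+\kappa)$. Return $0$ if the histogram returns $\bot$. The privacy proof is unchanged, and we may assume $\tau\le1/20$.

Any answer other than $\bot$ is an element of $T$, so the accuracy proof of Theorem 3 applies to it. Put $R^\star=1\vee\|x^\star\|$. If $-F(x^\star)\le20\tau R^\star$, returning $0$ is also accurate.

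It remains to show that $\bot$ is unlikely when $-F(x^\star)>20\tau R^\star$. Let $H=-\bar F(x^\star)$. Except with probability $2\beta$, Hoeffding's inequality gives $H\ge19\tau R^\star$, and (2) holds with $\lambda=0$ and $x_0=x^\star$. It follows that

$$s_k\ge19\tau\ \ \text{ if }2^k\le R^\star,\qquad 2^{-k}H\le s_k\le2^{-k}H+2\tau\ \ \text{ if }2^k>R^\star .$$

Suppose that $j<j'$ both satisfy (9). Since $s_j\le14\tau$, we have $2^j>R^\star$ and $H\le14\tau2^j$. Therefore

$$8\tau\le s_{j'-1}\le14\tau\,2^{j+1-j'}+2\tau,$$

which forces $j'\le j+2$. By Lemma 3, $T$ contains at most three distinct values. The histogram then returns $\bot$ with probability at most $\beta$. The total failure probability is at most $10\beta=1/4$. ∎

**Limitations.** We assume a known Lipschitz constant and do not analyze running time. Our lower bounds concern the additional term; the optimality of $\phi^\star$ itself is a cited result about expected suboptimality. Theorem 4 determines the additional term up to constants in terms of $\mathsf{IP}$. The squared logarithm in Corollary 1 is the gap between the cited bounds on $\mathsf{IP}$, and any improvement to them carries over.

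## References

1. R. Arora, R. Bassily, C. Guzmán, M. Menart and E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.
2. B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
3. R. Bassily, V. Feldman, K. Talwar and A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
4. R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
5. A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM, 2013.
6. D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. JOTA, 1973.
7. M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
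8. D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
9. Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
10. E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC, 2023.
11. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
12. S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
13. D. van der Hoeven. User-specified local differential privacy in unconstrained adaptive online learning. NeurIPS, 2019.
14. K.-S. Jun and F. Orabona. Parameter-free online convex optimization with sub-exponential noise. COLT, 2019.
15. I. Kreisler, Y. Carmon and O. Hinder. Clipping the price of adaptivity at the tail. arXiv:2606.22669.
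16. J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336.
17. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
18. J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.
19. F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
20. K. Nissim, E. Tsfadia and C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. Preprint, 2025.
21. Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.
22. T. Steinke and J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
23. S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, 2017.

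## A Well-known results

**Fact 1 (Basic privacy properties [11, 19]).** Privacy parameters add under adaptive composition. If two inputs to an $(\varepsilon,\delta)$-private algorithm differ in at most $t$ entries, the probabilities $p,p'$ of any event satisfy $p\le e^{t\varepsilon}(p'+t\delta)$. If one entry changes each score $\ell_k$ by at most $h$, then sampling $k$ with probability proportional to $e^{-\varepsilon\ell_k/(2h)}$ is $(\varepsilon,0)$-private.

**Fact 2 (Interior points).**

(a) For $\varepsilon\le1$ and integer $t\ge1$, we have $\mathsf{IP}(K,2\varepsilon/t,\delta/t)\le t\,\mathsf{IP}(K,\varepsilon,\delta)$. The success probability can be raised to any constant below one at a constant-factor cost.

(b) For $\varepsilon\le1$ and $0<\delta\le1/4$, we have $\mathsf{IP}=O(\varepsilon^{-1}\log^*K\cdot\ln^2(\delta^{-1}\log^*K))$. Under Condition 1, $\mathsf{IP}=\Omega(n\wedge\varepsilon^{-1}\log^*K)$.

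*Proof.* For (a), run the solver on a uniformly random $1/t$ fraction of the input. The result is $(\ln(1+(e^\varepsilon-1)/t),\delta/t)$-private [2]. To raise the success probability, take the median of the answers on constantly many disjoint blocks.

The upper bound in (b) is from [10]. For the lower bound, [7] shows that a $(1/5,1/(50m^2))$-private solver on $m$ points requires $m=\Omega(\log^*K)$. Suppose $\mathsf{IP}\le n$, and put $t=\lfloor1/(5\varepsilon)\rfloor$. Repeating each input at most $t$ times gives a $(1/5,te^{1/5}\delta)$-private solver on $m=\lceil\mathsf{IP}/t\rceil$ points. Since $2\le t\le n$, we have $tm^2\le3n^2$, so Condition 1 gives $te^{1/5}\delta\le1/(50m^2)$. Hence $\lceil\mathsf{IP}/t\rceil=\Omega(\log^*K)$. Lemma 1 gives $\mathsf{IP}=\Omega(t)$, which absorbs the rounding. ∎

**Fact 3 (Subgradients at a fixed point).** Fix $x$ and $G\in\partial F(x)$. With probability at least $1-\beta$, some element of $\partial\bar F(x)$ lies within $\xi$ of $G$.

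*Proof.* There is a measurable selection $g(S)\in\partial f(x;S)$ with mean $G$ [6], and $\|g(S)\|\le1$. The distance from its sample mean to $G$ has expectation at most $n^{-1/2}$ and bounded differences $2/n$. Apply McDiarmid's inequality. ∎

**Fact 4 (Log-concave measures).** Let $v$ have density proportional to $e^{-V}$ on $\mathbb B$, where $V$ is continuous and convex.

(a) If $V$ is $D$-strongly convex and $Y$ is $h$-Lipschitz, then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2h^2/(2D)}$ for all real $t$ [17; see also 12].

(b) For all $t\ge0$, $\mathbb P(V(v)-\min V\ge t)\le2^de^{-t/2}$.

*Proof of (b).* Normalize so that $\min V=V(v^\star)=0$. By convexity and a change of variables,

$$\int_{\mathbb B}e^{-V(v)/2}\,dv\le\int_{\mathbb B}e^{-V((v+v^\star)/2)}\,dv\le2^d\int_{\mathbb B}e^{-V(v)}\,dv.$$

Thus $\mathbb Ee^{V/2}\le2^d$, and Markov's inequality applies. ∎

**Fact 5 (Known radius [3]).** For $\varepsilon\le1$, $0<\delta\le n^{-2}$ and $R>0$, there is an $(\varepsilon,\delta)$-private algorithm with $n$ samples whose output $x\in R\mathbb B$ satisfies $\mathbb EF(x)-\Phi(R)=O(R\phi^\star)$.

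**Fact 6 (Stable histogram [23]).** Let $\varepsilon\le1$ and $\beta,\delta\in(0,1/4]$. Let $m\ge C\varepsilon^{-1}\ln(1/(\beta\delta))$ for a sufficiently large absolute constant $C$. On any finite domain, there is an $(\varepsilon,\delta)$-private algorithm that always returns either one of its $m$ inputs or $\bot$. If some value occurs at least $m/3$ times, it returns $\bot$ with probability at most $\beta$.
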